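# Adversarial risk bounds via the tangent transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khim and Loh bounded the adversarial risk of a norm-constrained neural network by the empirical loss of its tree transform, plus a term of order $n^{-1/2}$ that is free of the width and the input dimension. The tree transform ignores cancellation between paths, and the resulting error does not shrink with $n$. We replace it by a transform that is never looser and that equals the true worst case, up to a measure of local nonlinearity and a tolerance. For $\ell_p$ perturbations with $2\le p\le\infty$, and any fixed depth and tolerance, the size-independent rate $n^{-1/2}$ is preserved. As the tolerance vanishes, the rate becomes $n^{-p/(3p-2)}$ up to logarithms, which is $n^{-1/2}$ for $\ell_2$ and $n^{-1/3}$ for $\ell_\infty$. A construction based on Reed–Muller codes shows that this exponent is optimal.

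## 1 Introduction

A network that resists small perturbations of its training inputs need not resist perturbations of new inputs. Ordinary generalization can be controlled by the norms of the weights alone, whatever the width and input dimension (Golowich et al., 2018). Such bounds are called size-independent. They are harder to obtain against an adversary, because the worst perturbation depends on the whole network.

Khim and Loh (2018) obtained one by letting the adversary choose a separate perturbation for each path through the network. The resulting *tree transform* has essentially the Rademacher complexity of the original network. However, it can fail to certify a single point even when the network is robust and is exactly linear around every data point.

Later work treats the exact adversarial loss, but loses size independence. The general bound of Awasthi et al. (2020) for one hidden layer and the bound of Xiao et al. (2026) for deep networks grow polynomially with the width. The bound of Mustafa et al. (2022) grows polynomially with the input dimension. Wei and Ma (2020) and Xiao et al. (2024) have only logarithmic explicit dependence on size, but they use entrywise $\ell_1$ norms of the weight matrices, which can be proportional to the width in the class studied here.

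Other work uses different surrogates or local information. Yin et al. (2019) treat one hidden layer with a semidefinite correction that is the same at every input. Gao and Wang (2021) and Wu and Li (2024) study first-order approximations, which need not upper-bound the adversarial loss. Muthukumar and Sulam (2022) exploit stable activation patterns, with bounds that depend on the size of the network.

In this paper, we determine the size-independent cost of being exact wherever the network is locally linear. We prove three results.

1. The bound of Khim and Loh remains true, at the rate $n^{-1/2}$ for every fixed depth, with a pointwise tighter *tangent transform* in place of the tree transform (Theorem 1).
2. The exact adversarial risk exceeds its empirical version by at most an empirical nonlinearity term plus $\widetilde O(n^{-p/(3p-2)})$ (Corollary 1).
3. This exponent cannot be improved, even for ReLU networks with two hidden layers in which no perturbation changes the sign of any unit (Theorem 2).

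The upper bounds cover all monotone Lipschitz activations and all $p\in[2,\infty]$. Their price is a larger polynomial factor in the depth.

Several ingredients come from earlier work. The comparison of a pre-activation with the dual norm of its gradient appears in Croce et al. (2019) and Lee et al. (2019). Restricting attention to inputs where a network is well behaved is in the spirit of Wei and Ma (2019). We also use offset Rademacher averages (Liang et al., 2015), the stable embedding of $\ell_q$ into $L_1$ (Bretagnolle et al., 1966), and the convex infimum-convolution inequality (Maurey, 1991). The lower bound uses the classical decoding of polynomials along lines, much as in Aaronson (2018), and a Fourier coefficient of $|t|^q$, as in Li et al. (2020).

Section 2 fixes the setting and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds, and Section 6 discusses limitations. Auxiliary lemmas are in Appendix A.

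**Notation:** We write $\|A\|_\infty$ for the largest $\ell_1$ norm of a row of $A$, and $[v]_b=\max\{-b,\min\{v,b\}\}$. Throughout, $p\in[2,\infty]$ and $1/p+1/q=1$. The letter $C$ denotes a universal constant that may change from line to line, and $L=\log(3nd)$. As is customary, suprema are assumed measurable.

## 2 Problem setup

### 2.1 Risk and losses

We observe i.i.d. points $z_i=(x_i,y_i)\in\mathbb R^m\times\{\pm1\}$, $1\le i\le n$, from a distribution with $\|x\|_2\le R$. The loss $\ell(f,z)\in[0,1]$ is, for each label, a nonincreasing 1-Lipschitz function of $yf(x)$. For $\varepsilon>0$, define
$$D_f(z)=\sup_{\|w\|_p\le\varepsilon}y\big(f(x)-f(x+w)\big),\qquad \Psi f(z)=f(x)-yD_f(z).$$
Then $\ell(\Psi f,z)$ is the worst loss over the perturbation ball. The adversarial risk and its empirical version are
$$R_{\rm rob}(f)=\mathbb E\,\ell(\Psi f,z),\qquad \widehat R_{\rm rob}(f)=\frac1n\sum_{i=1}^n\ell(\Psi f,z_i).$$

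### 2.2 Function classes and Rademacher complexity

Fix nondecreasing 1-Lipschitz activations $s_1,\dots,s_d$ vanishing at zero. Let $\mathcal F$ consist of all networks
$$f(x)=A^{(d+1)}s_d\big(A^{(d)}\cdots s_1(A^{(1)}x)\big),$$
of arbitrary widths, such that $\|A^{(k)}\|_\infty\le\alpha_k$ for $k\ge2$, and each row $a_j$ of $A^{(1)}$ has $\|a_j\|_2\le\alpha_{1,2}$ and $\|a_j\|_q\le\alpha_{1,q}$. This contains the class of Khim and Loh, who bound the Frobenius norm in place of the Euclidean row norms. Set
$$M=\alpha_2\cdots\alpha_{d+1}\,\alpha_{1,2}R,\qquad W=\alpha_2\cdots\alpha_{d+1}\,\alpha_{1,q}\varepsilon .$$

We index units by $j$. The pre-activation of $j$ is $h_j(x)$, and $A_{jj'}$ is the weight from a unit $j'$ of the preceding layer. The output unit is $o$, so $h_o=f$. We omit the layer index of $s$ when the unit determines it.

The tree transform has the following recursive form. In the first layer, let $h_j^\pm=a_j^\top x\pm\varepsilon\|a_j\|_q$. In later layers, let
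$$h_j^\pm=\sum_{j':A_{jj'}>0}A_{jj'}s(h_{j'}^\pm)+\sum_{j':A_{jj'}<0}A_{jj'}s(h_{j'}^\mp).$$
Then $Tf(x,\pm1)=h_o^\mp$. Writing $Tf=f-yD_f^T$, we have $0\le D_f\le D_f^T\le W$. Corollary 2 of Khim and Loh (2018) states that, with probability at least $1-\delta$, every network in their class satisfies
$$R_{\rm rob}(f)\le\frac1n\sum_{i=1}^n\ell(Tf,z_i)+2(M+W)\frac{\sqrt{2d\log2}+1}{\sqrt n}+3\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{1}$$

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. For $I\subseteq\{1,\dots,n\}$ and a bounded set $\mathcal V$ of pairs $(v,c)\in\mathbb R^n\times\mathbb R$, define
$$G_I(\mathcal V)=\mathbb E_\sigma\sup_{(v,c)\in\mathcal V}\Big[\sum_{i\in I}\sigma_iv_i-c\Big].$$
For a set of vectors we take $c=0$, and we omit $I$ when it contains all indices. Thus $G/n$ is the empirical Rademacher complexity.

## 3 Main results

### 3.1 The tangent transformation

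We linearize the network at $x$ and charge each hidden unit for its departure from linearity. Fix a Borel version $s_k':\mathbb R\to[0,1]$ of each derivative. For the ReLU, take $s'(t)=\mathbf 1\{t>0\}$.

Write $j'\prec j$ if $j'$ lies in an earlier layer than $j$. Let $\pi_{jj'}$ be the sum, over paths from $j'$ to $j$, of the product of the absolute weights, and put $\pi_j=\pi_{oj}$.

**Definition 1.** Let $g_j=a_j$ in the first layer, and $g_j=\sum_{j'}A_{jj'}s'(h_{j'}(x))g_{j'}$ in later layers. Put $r_j=\varepsilon\|g_j\|_q$ and $r_f(x)=r_o$. The *nonlinearity* of $f$ at $x$ is
$$N_f(x)=\sum_{j\prec o}\pi_j\,\nu(h_j,r_j),\qquad \nu(h,r)=\int_0^r\Big(\sup_{[h-t,h+t]}s'-\inf_{[h-t,h+t]}s'\Big)dt.$$

The vector $g_j$ is the gradient of $h_j$ given by the chain rule. For the ReLU, $\nu(h,r)=(r-|h|)_+$. Hence $N_f(x)=0$ whenever no hidden pre-activation vanishes on the perturbation ball. If $s'$ is $\beta$-Lipschitz, then $\nu(h,r)\le\beta r^2$, so $N_f$ is of second order in $\varepsilon$.

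**Definition 2.** Let $\bar D_f$ be the supremum of $D_f(z)$ over $\|x\|_2\le R$ and $y=\pm1$. The *tangent transform* with tolerance $\eta\in[0,1]$ is
$$\Phi_\eta f(z)=f(x)-y\min\Big\{D_f^T(z),\ \bar D_f,\ r_f(x)+128d^2N_f(x)+\eta W\Big\}.$$

**Proposition 1.** *We have $|D_f(z)-r_f(x)|\le N_f(x)$. Consequently,*
$$\ell(\Psi f,z)\le\ell(\Phi_\eta f,z)\le\ell(Tf,z),\qquad |\Phi_\eta f(z)-\Psi f(z)|\le129d^2N_f(x)+\eta W.$$

The term $\bar D_f$ makes $\Phi_\eta$ at least as tight as every input-independent correction, including semidefinite and global Lipschitz corrections. It may be replaced by any upper bound or dropped. The other two terms are computed by passing once through the layers.

### 3.2 Risk bounds

The transform $\Phi_\eta f$ may be discontinuous, since it involves $s'$. We therefore bound the complexity of a class that lies between it and the exact worst case. Set
$$\Gamma_\eta=d^7\min\big\{\eta^{-1},\ \eta^{1/p-1/2}L^4\big\}.$$
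We allow $\eta\in(0,1]$. When $p=2$ we also allow $\eta=0$, with $\Gamma_0=d^7L^4$.

**Lemma 1.** *Given $x_1,\dots,x_n$ of Euclidean norm at most $R$, there are vectors $c^f\in\mathbb R^n$, $f\in\mathcal F$, such that*
$$\min\{W,\ r_f(x_i)+N_f(x_i)\}\le c^f_i\le r_f(x_i)+128d^2N_f(x_i)+\eta W+\frac{M+W}n$$
*for all $i$, and $G(\{c^f:f\in\mathcal F\})\le C\,\Gamma_\eta(M+W)\sqrt n$.*

This gives our main theorem.

**Theorem 1.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{\rm rob}(f)\le\frac1n\sum_{i=1}^n\ell(\Phi_\eta f,z_i)+C\,\Gamma_\eta\frac{M+W}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$

**Corollary 1.** *With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$R_{\rm rob}(f)\le\widehat R_{\rm rob}(f)+\frac{129d^2}n\sum_{i=1}^nN_f(x_i)+Cd^7L^4\,\frac{M+W}{n^{p/(3p-2)}}+\sqrt{\frac{\log(1/\delta)}{2n}},$$
*where the exponent is $1/3$ for $p=\infty$.*

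Nonlinearity is measured only at the training points. Nothing is assumed about it elsewhere, and no lower bound on the pre-activations is needed.

**Remark 1.** The improvement in the empirical term can be the entire range of the loss. Let $x=(1,y)$, $\varepsilon=1/4$, $\ell=\min\{1,(1-yf)_+\}$, and
$$f(x)=4(x_1+x_2/4)_+-4(x_1-x_2/4)_+ .$$
On each ball both units are active and $f(x)=2x_2$. Thus $yf=2$, $r_f=1/2$ and $N_f=0$, whereas $D_f^T\ge2$. The right side of (1) exceeds 1 for every $n$. The bound of Theorem 1 is $O(n^{-1/2})$ for any fixed $\eta>0$ with $\eta W\le1/2$.

### 3.3 Optimality of the rate

For $p=2$, the rate in Corollary 1 is the usual $n^{-1/2}$, up to logarithms. For $p>2$, the slower rate is unavoidable.

**Theorem 2.** *Let $2<p\le\infty$ and $\iota>0$. For infinitely many $n$, there are a ReLU class $\mathcal F$ and a radius $\varepsilon$ with $d=2$ and $M+W=1$, a loss, and a finitely supported distribution with the following property. For every sample of size $n$, some $f\in\mathcal F$ has $N_f=0$ on the whole support and satisfies*
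$$\widehat R_{\rm rob}(f)=0,\qquad R_{\rm rob}(f)\ge n^{-p/(3p-2)-\iota}.$$

**Remark 2.** It follows that the power $1/2-1/p$ of $1/\eta$ in Theorem 1 cannot be lowered, since optimizing over $\eta$ would then contradict Theorem 2. The lower bound also applies to every certificate that is exact when no ReLU changes sign on the ball, such as that of Wong and Kolter (2018). For $p>2$, no such certificate satisfies a bound of the form (1) on $\mathcal F$, even with extra logarithmic factors.

## 4 Upper bound proofs

### 4.1 Transform proofs

*Proof of Proposition 1.* Fix $\|w\|_p\le\varepsilon$, and let $e_j=|h_j(x+w)-h_j(x)-g_j^\top w|$. This is zero in the first layer. Integrating $s'$ gives $|s(h+t)-s(h)-s'(h)t|\le\nu(h,|t|)$. Since $s$ is 1-Lipschitz and $|g_{j'}^\top w|\le r_{j'}$, we get
$$e_j\le\sum_{j'}|A_{jj'}|\big(e_{j'}+\nu(h_{j'},r_{j'})\big).$$
Hence $e_o\le N_f(x)$. The supremum of $-yg_o^\top w$ is $r_f(x)$, which proves the first claim. The others follow from Definition 2 and the monotonicity of $\ell$. ∎

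**Normalization.** Let $\beta_k=\alpha_{k+1}\cdots\alpha_{d+1}/(M+W)$. Replace $A^{(1)}$ by $\beta_1A^{(1)}$, each later $A^{(k)}$ by $A^{(k)}/\alpha_k$, and $s_k(t)$ by $\beta_ks_k(t/\beta_k)$. This divides $f$, $Tf$, $r_f$ and $N_f$ by $M+W$. Until Section 4.3, we therefore assume that $\alpha_k=1$ for $k\ge2$ and that $M+W=1$.

Now $|h_j|\le1$ and $r_j\le W\le1$, and the $\pi_j$ sum to at most 1 in each layer. Decomposing paths at each intermediate layer gives, for all $c_j\ge0$,
$$\sum_{j\prec o}\pi_j\sum_{j'\prec j}\pi_{jj'}c_{j'}\le(d-1)\sum_{j\prec o}\pi_jc_j.\tag{2}$$

**Gates.** For $u\in[0,1]$, call $\mathbf 1\{s'(h)>u\}$ the *gate* at $h$. Its integral over $u$ is $s'(h)$. Let $\Delta_u(h)$ be the distance from $h$ to the set where the gate takes the other value, capped at 1. Both $\Delta_u(h)$ and $\mathbf 1\{s'(h)>u\}\Delta_u(h)$ are 1-Lipschitz in $h$.

For $t\le1$, the set $\{u:\Delta_u(h)<t\}$ is an interval whose length is the oscillation of $s'$ on $(h-t,h+t)$. Using the closed interval changes this oscillation for only countably many $t$. Therefore
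$$\nu(h,r)=\int_0^1(r-\Delta_u(h))_+\,du\qquad(0\le r\le1).\tag{3}$$

**Scalar tangents.** Let $\zeta$ be the random vector of Lemma A.3, and put $X_j=\varepsilon\zeta^\top g_j$. Then $\mathbb E_\zeta|X_j|=r_j$. Define $\rho_j=1+|X_j|/W$ in the first layer, and $\rho_j=1+\sum_{j'}|A_{jj'}|(\rho_{j'}-1)$ afterwards. These weights do not depend on $x$, and
$$\rho_j\ge1,\qquad \mathbb E_\zeta\rho_j\le2,\qquad |X_j|\le W(\rho_j-1).\tag{4}$$

We will replace multiplication by $s'(h_j)$ with maps of lower complexity. The next lemma controls the error.

**Lemma 2.** *Fix $f$, $x$ and $\gamma>0$. For each hidden unit, let $\phi_j,\chi_j$ be 1-Lipschitz functions vanishing at zero, possibly depending on $\zeta$, such that*
$$|\phi_j(v)-s'(h_j)v|\le\chi_j(v),\qquad \mathbb E_\zeta\chi_j(X_j)\le2\big(\gamma+\nu(h_j,r_j)\big).$$
*Let $V_j=X_j$ in the first layer and $V_j=\sum_{j'}A_{jj'}\phi_{j'}(V_{j'})$ afterwards. Put*
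$$\tilde r_j=\mathbb E_\zeta|V_j|,\qquad e_j=\mathbb E_\zeta|V_j-X_j|,\qquad \tilde N=\sum_{j\prec o}\pi_j\big(\mathbb E_\zeta\chi_j(V_j)+\nu(h_j,\tilde r_j)\big).$$
*Then $\tilde r_j\le W$, and*
$$|\tilde r_o-r_f|\le\tilde N,\qquad N_f\le d\tilde N,\qquad \tilde N\le4d(N_f+d\gamma),\qquad \sum_{j\prec o}\pi_je_j\le2d(N_f+d\gamma).$$

*Proof.* Induction gives $|V_j|\le W(\rho_j-1)$, so $\tilde r_j\le W$. Inserting either $s'(h_j)V_j$ or $\phi_j(X_j)$ shows that
$$|\phi_j(V_j)-s'(h_j)X_j|\le|V_j-X_j|+\min\{\chi_j(V_j),\chi_j(X_j)\}.$$
Let $B=\sum_{j\prec o}\pi_j\mathbb E_\zeta\chi_j(V_j)$, and let $B_0\le2(N_f+d\gamma)$ be the same sum with $X_j$ in place of $V_j$. Iterating the display and using (2) gives
$$e_o\le B,\qquad \sum_{j\prec o}\pi_je_j\le(d-1)\min\{B,B_0\}.$$
Exchanging $X_j$ and $V_j$ changes each of $\mathbb E_\zeta\chi_j$ and $\nu(h_j,\cdot)$ by at most $e_j$. Hence $N_f\le\tilde N+(d-1)B$ and $\tilde N\le N_f+(2d-1)B_0$. Since $B\le\tilde N$, all the claims follow. ∎

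### 4.2 Rademacher complexity proofs

Fix $x_1,\dots,x_n$, and regard quantities depending on $x_i$ as vectors in $\mathbb R^n$. Let $H_k\subseteq[-1,1]^n$ contain the pre-activation vectors of all units in layer $k$ of all networks in $\mathcal F$. Lemma A.2 gives
$$G_I(H_k)\le3\sqrt{d|I|}.\tag{5}$$
We treat the two terms in $\Gamma_\eta$ separately.

*Proof of Lemma 1 with the factor $d^7/\eta$.* Take $\gamma=\eta W/(12d^3)$, and define
$$\lambda(h)=\int_0^1\mathbf 1\{s'(h)>u\}\min\{1,\Delta_u(h)/\gamma\}\,du,\qquad \mu(h)=\int_0^1(1-\Delta_u(h)/\gamma)_+\,du.$$
Both functions take values in $[0,1]$ and are $1/\gamma$-Lipschitz. Also $|s'-\lambda|\le\mu$, and $\mu(h)r\le\gamma+\nu(h,r)$ by (3). So Lemma 2 applies with $\phi_j(v)=\lambda(h_j)v$ and $\chi_j(v)=\mu(h_j)|v|$. The vector $c^f=\tilde r_o+(d+1)\tilde N$ satisfies
$$r_f+N_f\le c^f\le r_f+(d+2)\tilde N\le r_f+12d^2N_f+\eta W.$$

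Let $\mathcal Q_k$ be the absolutely convex hull of the coordinatewise products $\prod_{l<k}\lambda(h^{(l)})$, where $h^{(l)}\in H_l$. Such a product is $\sqrt d/\gamma$-Lipschitz in its arguments. By (5) and Lemma A.1(i)–(ii), $G(\mathcal Q_k)\le Cd^2\sqrt n/\gamma$.

For $j$ in layer $k$, expansion over paths shows that $V_j/(W\rho_j)\in\mathcal Q_k$ for every $\zeta$. Averaging over $\zeta$ gives
$$\sum_i\sigma_i\tilde r_{j,i}\le2W\sup_{v\in\mathcal Q_k}\sum_i\sigma_i|v_i|.$$
By contraction, the vectors $\tilde r_j$ from layer $k$ have $G\le Cd^5\sqrt n/\eta$.

The summand $\mu(h_j)\tilde r_j+\nu(h_j,\tilde r_j)$ is a $C$-Lipschitz function of $(Wh_j/\gamma,\tilde r_j)$, so it obeys the same bound by Lemma A.1(ii). Each layer contributes to $\tilde N$ a convex combination of such vectors, which include zero. Hence the vectors $\tilde N$ have $G\le Cd^6\sqrt n/\eta$, and the claim follows. ∎

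For the sharp power of $\eta$, we reveal the gates at successively finer scales. A gate that is revealed late has high entropy, so we allow only a small signal to pass through it.

Fix $\tau\in[1/(2n),W]$, and set
$$\gamma=\frac\tau{64d^3},\qquad \gamma_0=\frac\gamma{1000},\qquad \Lambda=(W/\gamma_0)^{1-2/p},\qquad t_l=2^{-l}.$$
Let $l_0\le CL$ be the first index with $t_{l_0}\le\gamma_0$. Define clipping levels
$$b_l=\Lambda t_l^2/\gamma_0\quad(1\le l\le l_0),\qquad b_{l_0+1}=0.$$

By (5), a set that is $t$-shattered by $H_k$ has at most $9d/t^2$ elements. Apply Lemma A.1(iv) and take common refinements. For each hidden layer, this gives nested finite partitions $\mathcal P_0=\{H_k\},\mathcal P_1,\dots,\mathcal P_{l_0}$ of $H_k$. The cells of $\mathcal P_l$ have $\ell_\infty$ diameter at most $2t_l$, and
$$\log|\mathcal P_l|\le CdL^2/t_l^2.\tag{6}$$

Fix $h\in H_k$ and $u\in[0,1]$. Coordinate $i$ *settles* at the first level $l\in\{1,\dots,l_0\}$ at which the gate at $h_i'$ is the same for all $h'$ in the cell of $h$. Set $b_i(h,u)=b_l$ in that case, and $b_i(h,u)=0$ if $i$ never settles. The diameter bound, together with $\Delta_u\le1$, gives
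$$\Delta_u(h_i)\le4t_l\ \text{ if $i$ settles at level }l,\qquad \Delta_u(h_i)\le2\gamma_0\ \text{ if it never settles.}\tag{7}$$
Define the penalty $\psi_i^{h,u}(v)=[v]_b^2/b$ with $b=b_i(h,u)$, interpreted as zero when $b=0$.

**Lemma 3.** *Fix $u$, $I$, $\theta>0$ and a bounded set $\mathcal V$ of pairs. Let $\phi_i^{h,u}$ be either of the families*
$$\phi_i^{h,u}(v)=\mathbf 1\{s'(h_i)>u\}[v]_{b_i(h,u)}\qquad\text{or}\qquad \phi_i^{h,u}(v)=-\min\{|v|,b_i(h,u)\}.$$
*Then*
$$\mathbb E_\sigma\sup_{h\in H_k,\,(v,c)\in\mathcal V}\Big[\sum_{i\in I}\big(\sigma_i\phi_i^{h,u}(v_i)-\theta\psi_i^{h,u}(v_i)\big)-c\Big]\le G_I(\mathcal V)+\frac{CdL^3\Lambda}{\theta\gamma}.$$

The coefficient of $G_I(\mathcal V)$ is exactly 1. This prevents exponential growth with the depth.

*Proof.* For $P\in\mathcal P_l$, let $U_P\subseteq I$ be the coordinates not settled by level $l$. Outside $U_P$, the maps $\phi_i$ and $\psi_i$ are the same for all $h\in P$. With independent signs $\sigma'$, define
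$$F_P(\sigma)=\mathbb E_{\sigma'}\sup_{(v,c)\in\mathcal V}\Big[\sum_{i\in I\setminus U_P}\big(\sigma_i\phi_i(v_i)-\theta\psi_i(v_i)\big)+\sum_{i\in U_P}\sigma_i'[v_i]_{b_{l+1}}-c\Big].$$
By contraction, $F_{H_k}\le G_I(\mathcal V)$. The quantity to be bounded is $\mathbb E\max_{P\in\mathcal P_{l_0}}F_P$.

Let $P\in\mathcal P_l$ have parent $P^-$. Put $J=U_{P^-}\setminus U_P$ and $\theta_l=\theta/b_l$. For $i\in J$, we have $\theta\psi_i\ge\theta_l\phi_i^2$. Condition on the signs $\sigma_i$ outside $J$, and apply Lemma A.4 with $\xi=\sigma'$. This bounds $\mathbb E_{\sigma_J}e^{\theta_lF_P}$ by $e^{\theta_lF'}$, where $F'$ is obtained from $F_P$ by deleting the penalties on $J$ and averaging over $\sigma_J$.

In $F'$, each coordinate $i\in U_{P^-}$ carries an independent sign multiplying a 1-Lipschitz function of $[v_i]_{b_l}$. Contraction gives $F'\le F_{P^-}$. Thus $\mathbb Ee^{\theta_l(F_P-F_{P^-})}\le1$, and Jensen's inequality yields
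$$\mathbb E\max_{P\in\mathcal P_l}(F_P-F_{P^-})\le\frac{b_l\log|\mathcal P_l|}\theta.$$
Sum over $l$ and use (6). ∎

At sample point $i$, define
$$\phi_j(v)=\int_0^1\mathbf 1\{s'(h_{j,i})>u\}[v]_{\rho_jb_i(h_j,u)}\,du,$$
$$\chi_j(v)=\int_0^1\big(|v|-\rho_jb_i(h_j,u)\big)_+du,\qquad \psi_j(v)=\int_0^1\rho_j\,\psi_i^{h_j,u}(v/\rho_j)\,du.$$

**Lemma 4.** *These maps $\phi_j,\chi_j$ satisfy the hypotheses of Lemma 2. For every $I$, and for either $g=\tilde N$ or $g=\tilde r_o$,*
$$\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i\in I}\Big(\sigma_ig_i-\frac{\tilde N_i+\gamma}{100}\Big)\le C\Big(d^{3/2}\sqrt{|I|}+\frac{d^6L^3\Lambda}\gamma\Big).\tag{8}$$

*Proof. Step 1: the cost of clipping.* Fix $i,j,u$ and drop these indices. Let $Z=\min\{X^2/(\rho b),|X|\}$, with $Z=|X|$ if $b=0$. We claim that
$$\mathbb E_\zeta Z\le2(r-\Delta)_++2\gamma.\tag{9}$$
If $r\ge2\Delta$, this follows from $\mathbb E_\zeta Z\le r$. If $r<2\Delta$ and $b=0$, then $r\le4\gamma_0$ by (7), and (9) again follows.

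Otherwise $b=b_l$ for some $l\le l_0$, and $r\le8t_l$. The definitions give $t_l^q=\gamma_0b^{q/2}W^{q/2-1}$. When $b\le W$, Lemma A.3 gives
$$\mathbb E_\zeta Z\le30r^qb^{1-q}\le1920\gamma_0(b/W)^{1-q/2}\le2\gamma.$$
When $b>W$, (4) gives $Z\le(W/b)\min\{X^2/W,|X|\}$, and so
$$\mathbb E_\zeta Z\le30r^qW^{2-q}/b\le1920\gamma_0(W/b)^{1-q/2}\le2\gamma.$$
This proves (9).

The integrands of $\chi_j(X_j)$ and $\psi_j(X_j)$ are both at most $Z$. By (3), both have expectation at most $2(\gamma+\nu(h_j,r_j))$. The other hypotheses of Lemma 2 are immediate.

Put $\omega_j=\mathbb E_\zeta\psi_j(V_j)$ and $\Pi_j=\sum_{j'\prec j}\pi_{jj'}\omega_{j'}$. Since $\psi_j$ is 2-Lipschitz, Lemma 2 gives
$$\Pi_o\le6d(N_f+d\gamma)\le6d^2(\tilde N+\gamma).$$
Choose $\theta=1/(1800d^3)$. Then
$$3d\theta\,\Pi_o\le(\tilde N+\gamma)/100.\tag{10}$$

*Step 2: propagation through the layers.* Let $\mathcal V_1=\{(\beta\mathbf 1,0):|\beta|\le1\}$. Using the first family in Lemma 3, let $\mathcal V_{k+1}$ be the convex hull of the pairs
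$$\Big(\Big(\int_0^1\phi_i^{h,u}(v_i)\,du\Big)_i,\ \ c+\theta\sum_{i\in I}\int_0^1\psi_i^{h,u}(v_i)\,du\Big),\qquad h\in H_k,\ (v,c)\in\mathcal V_k.$$
Define $\mathcal V_{k+1}'$ from $\mathcal V_k$ in the same way, using the second family. Integrating Lemma 3 over $u$ and inducting on $k$ shows that all these sets have $G_I$ at most
$$G_*=\sqrt{|I|}+Cd^5L^3\Lambda/\gamma.$$

Each set contains $(0,0)$, and each $\mathcal V_k$ is invariant under $(v,c)\mapsto(-v,c)$. Also $\sum_{j'}|A_{jj'}|\rho_{j'}\le\rho_j$. Induction therefore shows that, for every $\zeta$ and every $j$ in layer $k$,
$$\frac1{\rho_j}\Big(V_j,\ \theta\sum_{i\in I}\sum_{j'\prec j}\pi_{jj'}\psi_{j'}(V_{j'})_i\Big)\in\mathcal V_k.\tag{11}$$

*Step 3: averaging.* With suprema over $f$ and over $j$ in a fixed layer, we have
$$\begin{aligned}
\mathbb E\sup\sum_{i\in I}\big(\sigma_i\tilde r_{j,i}-\theta\Pi_{j,i}\big)&\le2G_*,\\
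\mathbb E\sup\sum_{i\in I}\big(\sigma_i(\mathbb E_\zeta\chi_j(V_j)-\tilde r_j)_i-\theta\Pi_{j,i}-\theta\omega_{j,i}\big)&\le2G_*,\\
\mathbb E\sup\sum_{i\in I}\big(\sigma_i\nu(h_{j,i},\tilde r_{j,i})-\theta\Pi_{j,i}\big)&\le2G_*+3\sqrt{d|I|}.
\end{aligned}$$

For the first line, (11) bounds the sum at each fixed $\zeta$ by $\rho_j\sup_{\mathcal V_k}[\sum_{i\in I}\sigma_i|v_i|-c]$. This supremum is nonnegative and does not depend on $\zeta$ or $f$. Now use $\mathbb E_\zeta\rho_j\le2$ and contraction. The second line follows in the same way from $\mathcal V_{k+1}'$, because $(|v|-b)_+-|v|=-\min\{|v|,b\}$. For the third, use (3), contract the positive part for each $u$, and split the supremum. The first line and (5) bound the two parts, since $\Delta_u$ is 1-Lipschitz.

The first line with $j=o$, together with (10), proves (8) for $\tilde r_o$. For $\tilde N$, add the three sums and then sum over hidden units with weights $\pi_j$. Each supremum is nonnegative, as the zero network shows, and each layer has total weight at most 1. The expected supremum of the total is thus at most $d(6G_*+3\sqrt{d|I|})$. By (2), the total penalty at each point is at most $3d\theta\Pi_o$. Now apply (10). ∎

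Next we remove the penalty, so that points with large nonlinearity do not affect the estimate at other points.

**Lemma 5.** *For $\tau\in[1/(2n),W]$, there is a set $\mathcal C_\tau\subseteq(\mathbb R\cup\{\infty\})^n$ with*
$$\log|\mathcal C_\tau|\le Cd^{13}L^5(W/\tau)^{1-2/p}\tau^{-2}$$
*and the following property. Each $f$ has some $c_\tau\in\mathcal C_\tau$ with $c_\tau\ge r_f+N_f$ in every coordinate, and $c_\tau\le r_f+\tau$ in every coordinate where $64d^2N_f\le\tau$.*

*Proof.* Put $\kappa=8d^2\gamma=\tau/(8d)$. Suppose that the vectors $\min\{\tilde N,4\kappa\}$ shatter $I$ at scale $\kappa/8$, with levels $\beta_i\in[0,4\kappa]$. For each $\sigma$, choose a network realizing it. Then $\tilde N_i\ge\beta_i+\kappa/8$ when $\sigma_i=1$, and $\tilde N_i\le\beta_i-\kappa/8$ when $\sigma_i=-1$. The expected $i$th summand in (8) is at least
$$\tfrac12\big(0.99(\beta_i+\kappa/8)-1.01(\beta_i-\kappa/8)\big)-\gamma/100\ge\kappa/16.$$
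Solving (8) for $|I|$ gives
$$|I|\le Cd^4L^3\Lambda/\gamma^2.\tag{12}$$

By Lemma A.1(iv), these vectors have an $\ell_\infty$ cover of radius $\kappa/2$ and log-cardinality at most $Cd^4L^5\Lambda/\gamma^2$. For each center, let $S$ be the set of coordinates where it is at most $3\kappa/2$. A network assigned to this center has $\tilde N\le2\kappa$ on $S$. Moreover, $S$ contains all coordinates where $\tilde N\le\kappa$. By Lemma 2, it therefore contains those where $N_f\le d\gamma=\tau/(64d^2)$.

Fix a center, and consider the restrictions to $S$ of the vectors $\tilde r_o$ of its networks. On $S$, the penalty in (8) is at most $3\kappa/100$ per point. Hence every subset of $S$ shattered at scale $\kappa/4$ also satisfies (12). These restrictions have a cover of radius $\kappa$ with the same bound on log-cardinality.

For each center $v$ of this second cover, let $c_\tau=v+(2d+3)\kappa$ on $S$ and $c_\tau=\infty$ elsewhere. On $S$, Lemma 2 gives
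$$r_f+N_f\le\tilde r_o+(d+1)\tilde N\le c_\tau\le r_f+(2d+6)\kappa\le r_f+\tau.$$
Counting pairs of centers and substituting for $\gamma$ and $\Lambda$ completes the proof. ∎

*Proof of Lemma 1 with the factor $d^7\eta^{1/p-1/2}L^4$.* Let $\tau_l=2^{-l}W$, and let $l_*\le CL$ be the first index $l\ge0$ with $\tau_l\le\max\{\eta W,1/n\}$. Given $f$, set $c^{(0)}=W\mathbf 1$ and
$$c^{(l)}=\max\big\{\min\{c^{(l-1)},c_{\tau_l}\},\ c^{(l-1)}-\tau_l\big\},\qquad 1\le l\le l_*.$$
Take $c^f=c^{(l_*)}$. The sequence is nonincreasing and stays above $\min\{W,r_f+N_f\}$.

By induction, $c^{(l)}\le r_f+\tau_l$ in every coordinate for which $l=0$ or $64d^2N_f\le\tau_l$. For a given coordinate, take the largest such $l\le l_*$. Either $l=l_*$, or $\tau_l=2\tau_{l+1}<128d^2N_f$. This gives the required upper bound on $c^f$.

The increment $c^{(l)}-c^{(l-1)}$ lies in $[-\tau_l,0]^n$ and takes at most $\prod_{1\le l'\le l}|\mathcal C_{\tau_{l'}}|$ values. Since $\tau_l\ge\eta W/2$, Lemmas 5 and A.1(iii) bound $G$ of the set of increments by $Cd^{13/2}L^{5/2}\eta^{1/p-1/2}\sqrt n$. For $p=2$, the factor involving $\eta$ is absent. Summing over $l$ proves the claim. ∎

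### 4.3 Proofs of the risk bounds

*Proof of Theorem 1.* We return to the original scale. Let
$$Y=\sup_{f\in\mathcal F}\Big[R_{\rm rob}(f)-\frac1n\sum_i\ell(\Phi_\eta f,z_i)\Big].$$
Changing one observation changes $Y$ by at most $1/n$. By the bounded differences inequality, $Y\le\mathbb EY+\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.

Draw $2n$ independent points $z_{i,\pm1}$. Jensen's inequality and exchangeability give
$$n\,\mathbb EY\le\mathbb E\sup_f\sum_i\big[\ell(\Psi f,z_{i,\sigma_i})-\ell(\Phi_\eta f,z_{i,-\sigma_i})\big].$$
Condition on the points and apply Lemma 1 to them. On these points, define $\tilde f=f-y\min\{D_f^T,\bar D_f,c^f\}$, which does not depend on $\sigma$. By Proposition 1 and Lemma 1,
$$\ell(\Psi f,\cdot)\le\ell(\tilde f,\cdot)\le\ell(\Phi_\eta f,\cdot)+(M+W)/n.$$
The conditional expectation is therefore at most
$$M+W+\mathbb E_\sigma\sup_f\sum_i\sigma_i\big[\ell(\tilde f,z_{i,1})-\ell(\tilde f,z_{i,-1})\big].$$

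Split the supremum and remove the loss by contraction. We have $y\tilde f=\max\{yTf,\ yf-\bar D_f,\ yf-c^f\}$. The constant vectors $\bar D_f\mathbf 1$ have $G\le W\sqrt n$. Lemmas A.1(i), A.2 and 1 now bound the display by $C\,\Gamma_\eta(M+W)\sqrt n$. ∎

*Proof of Corollary 1.* Take $\eta=n^{-p/(3p-2)}$, so that $\eta^{1/p-1/2}n^{-1/2}=\eta$. Combine Theorem 1 with Proposition 1 and the Lipschitz property of $\ell$. ∎

## 5 Lower bound proof

*Proof of Theorem 2.* Here $1\le q<2$. We first build a code whose bits can be read from an $\ell_q$ norm, and then realize that norm as the gradient norm of a network. Notation introduced in this section is local to it.

*Step 1: the code.* Fix an integer $k\ge8$. Let $Q$ be a sufficiently large power of two, and put $K=Q^k$. Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. Let $\Omega$ be the set of one-dimensional subspaces of $\mathbb F_Q^k$, so that $K/Q\le|\Omega|\le K$. For a polynomial $P$ on $\mathbb F_Q^k$ of total degree at most $Q-2$, define
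$$S_P(\xi,\omega)=1+\sum_{v\in\omega\setminus\{0\}}\chi(P(\xi+v)),\qquad Y_P(\xi)=\frac1{|\Omega|}\sum_{\omega\in\Omega}|S_P(\xi,\omega)|^q.$$

Choose $P$ uniformly. On a line through $\xi$, its values at the other $Q-1$ points are independent and uniform, by interpolation. They sum to $P(\xi)$, because $\sum_{t\in\mathbb F_Q}t^a=0$ for $0\le a\le Q-2$ and the characteristic is two. Given $P(\xi)$, their characters are therefore uniform signs conditioned to have product $\chi(P(\xi))$.

Given $P(\xi)$, the restrictions to two distinct lines through $\xi$ are independent. Indeed, an affine change of variables makes the lines coordinate axes, and the two restrictions then share only their constant coefficient.

Let $S=1+\sigma_1+\dots+\sigma_{Q-1}$ and $\mu=\mathbb E|S|^q$. Since $4\mid Q$,
$$\mathbb E\big[\sigma_1\cdots\sigma_{Q-1}\cos(tS)\big]=\operatorname{Re}\big(e^{\mathrm it}(\mathrm i\sin t)^{Q-1}\big)=\sin^Qt.$$
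For $q<2$, we have $|S|^q=c_q\int_0^\infty(1-\cos tS)\,t^{-1-q}dt$ with $c_q>0$. It follows that
$$\mathbb E[Y_P(\xi)\mid P(\xi)]=\mu-\beta\chi(P(\xi)),\qquad \beta=c_q\int_0^\infty\frac{\sin^Qt}{t^{1+q}}\,dt.$$
The interval $|t-\pi/2|\le Q^{-1/2}$ contributes at least a constant multiple of $Q^{-1/2}$. Thus $\beta\ge2/Q$ for large $Q$.

By pairwise independence, the conditional variance of $Y_P(\xi)$ is at most $Q^4/|\Omega|\le Q^5/K$. Chebyshev's inequality shows that
$$\chi(P(\xi))\big(\mu-Y_P(\xi)\big)\ge1/Q\tag{13}$$
fails with probability at most $Q^7/K$.

Evaluation is injective on our space of polynomials, whose dimension is $\binom{Q-2+k}k$. For large $Q$, we may thus choose a set $\Xi_0$ of $Q^{k-7}/2$ points at which the values of $P$ are independent and uniform. With probability at least $1/2$, (13) holds throughout $\Xi_0$. Hence at least half of all sign patterns on $\Xi_0$ arise from polynomials satisfying (13) throughout $\Xi_0$.

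By the Sauer–Shelah lemma, a family containing half of all sign patterns on an even number of coordinates shatters a set of half of those coordinates. We obtain a set $\Xi$ of size $Q^{k-7}/4$ on which we may prescribe, point by point, whether $Y_P\le\mu-1/Q$ or $Y_P\ge\mu+1/Q$.

*Step 2: the first hidden layer.* Identify $\mathbb F_Q^k$ with $\{0,1\}^{\log_2K}$. Set
$$b'=\lceil(2/q)\log_2K\rceil,\qquad b=b'+\log_2K,\qquad R=\sqrt{b+1},\qquad \varepsilon=1/(8b).$$
For $l\in\{0,1\}^{b'}$ and $\xi\in\mathbb F_Q^k$, define the input
$$x=(1,l,\xi,0)\in\mathbb R\times\mathbb R^b\times\mathbb R^\Omega.$$
The first coordinate has index 0. Write $x'=x+w$ for a perturbed input.

Let $u$ be supported on $\{0\}\cup\Omega$ with $\|u\|_q\le1$, so that $|u^\top x'|<2$. For $J\subseteq\{1,\dots,b\}$ and an integer $0\le t\le b$, consider
$$g(x')=8\Big(\sum_{i\in J}x_i'-(t-\tfrac12)x_0'\Big).$$
On the perturbation ball, $g$ has constant sign and $|g|\ge2$. The pre-activations $g(x')\pm u^\top x'$ thus never vanish there, and
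$$\tfrac12\big(g(x')+u^\top x'\big)_+-\tfrac12\big(g(x')-u^\top x'\big)_+=\mathbf 1\Big\{\sum_{i\in J}x_i\ge t\Big\}\,u^\top x'.$$
Their weight vectors have $\ell_q$ norm, and hence $\ell_2$ norm, at most $16b+1$.

For integers $0\le a\le b$, we have $(-1)^a=\mathbf 1\{a\ge0\}+2\sum_{t=1}^b(-1)^t\mathbf 1\{a\ge t\}$. Consider any map $U:\{0,1\}^b\to\mathbb R^{\{0\}\cup\Omega}$, and expand it in parities with Fourier coefficients $\hat U(J)$. On all the balls simultaneously, $U(l,\xi)^\top x'$ is then a linear combination of the units above, with coefficients of total absolute value at most
$$(2b+1)\sum_J\|\hat U(J)\|_q.\tag{14}$$

*Step 3: the second hidden layer.* Choose a polynomial $P_l$ for each $l$. Write $\langle v\rangle\in\Omega$ for the span of $v\ne0$, and interpret $e_{\langle0\rangle}$ and $w_{\langle0\rangle}$ as zero. For $v\in\mathbb F_Q^k$, define
$$U_v(l,\xi)=\chi(P_l(v))\,e_0+e_{\langle v-\xi\rangle},\qquad U_*=e_0-\frac1K\sum_{\omega\in\Omega}e_\omega.$$

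By Parseval's identity and Cauchy–Schwarz, the first term of $U_v$ contributes at most $2^{b'/2}\le2K^{1/q}$ to the sum in (14). The second term has at most $K$ nonzero Fourier coefficients. Each has at most $K$ entries, all of size at most $Q/K$, so this term contributes at most $QK^{1/q}$. Also $\|U_*\|_q\le2$.

Put $Z=(2b+1)(Q+2)K^{1/q}$. The functions $\pm U_v^\top x'/Z$ and $U_*^\top x'/Z$ are then second-layer pre-activations with $\|A^{(2)}\|_\infty\le1$. None of them vanishes on any ball, and $U_*^\top x'>0$. Moreover,
$$|U_v^\top x'|=x_0'+\chi(P_l(v))\,w_{\langle v-\xi\rangle}.$$
Output weights of total absolute value 3 therefore produce
$$\frac1Z\Big(\frac1K\sum_v|U_v^\top x'|-U_*^\top x'\Big)=\frac1{ZK}\sum_{\omega\in\Omega}S_{P_l}(\xi,\omega)\,w_\omega.$$

The norm bounds used so far give $M+W\le Cb^{3/2}$. Rescale the output layer so that $M+W=1$. The resulting network has $N_f=0$ at all our inputs, and
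$$\Psi f(x,-1)=\lambda\,Y_{P_l}(\xi)^{1/q},\qquad \lambda\ge\frac1{Cb^{7/2}Q^2K},$$
where $\lambda$ does not depend on the polynomials or the input.

*Step 4: the distribution.* Take the uniform distribution on the inputs with $\xi\in\Xi$, all labeled $-1$. Let $n$ be half the size of its support. For large $Q$,
$$n=2^{b'-1}|\Xi|\ge Q^{k(1+2/q)-8}.$$
Use the loss $\min\{1,(-yf(x)-\lambda(\mu-1/Q)^{1/q})_+\}$.

Given a sample, choose the $P_l$ so that $Y_{P_l}(\xi)\le\mu-1/Q$ at sampled points and $Y_{P_l}(\xi)\ge\mu+1/Q$ at all other support points. Then $\widehat R_{\rm rob}(f)=0$. Both thresholds lie in $[0,Q^q]$, so their $q$th roots differ by at least $Q^{-2}$. At least half of the mass is unsampled, and $b=O(k\log Q)$. Hence, for large $Q$,
$$R_{\rm rob}(f)\ge\tfrac12\min\{1,\lambda Q^{-2}\}\ge Q^{-k-5}.$$
Finally,
$$\frac{k+5}{k(1+2/q)-8}\longrightarrow\frac q{q+2}=\frac p{3p-2}\qquad(k\to\infty).$$
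Fix $k$ large enough in terms of $\iota$, and let $Q$ grow. ∎

## 6 Discussion

The tree transform gives up more tightness than size independence requires. Against an $\ell_2$ adversary, exactness on linear regions costs only logarithmic factors in the rate. Against an $\ell_p$ adversary with $p>2$, it changes the exponent from $1/2$ to $p/(3p-2)$, and no smaller change is possible.

The results have several limitations. The factor $d^7$ is larger than the $\sqrt d$ in (1), so (1) can be the better bound for small samples. A union bound allows one to use the smaller of the two. We have not optimized this factor or the coefficient $128d^2$, and at strongly nonlinear points the tangent transform falls back on its first two terms. The lower bound concerns the class with row-norm constraints, and it matches the exponent of $n$ but not the logarithms. Finally, the embedding into $L_1$ requires $q\le2$, so our argument does not cover $p<2$.

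## Appendix A. Auxiliary lemmas

A set $H\subseteq\mathbb R^n$ *$t$-shatters* $I$ if there are levels $\beta_i$ such that, for every sign vector $\sigma$, some $h\in H$ satisfies $\sigma_i(h_i-\beta_i)\ge t$ for all $i\in I$. We use the following standard facts.

**Lemma A.1.**

(i) *(Contraction; Ledoux and Talagrand, 1991; Meir and Zhang, 2003.) Applying a fixed 1-Lipschitz map to each coordinate $v_i$, with $c$ unchanged, does not increase $G_I(\mathcal V)$. Taking convex hulls preserves $G_I$. On sets of vectors, $G_I\le G$, and $G$ is subadditive under sums and coordinatewise maxima. The absolutely convex hull of $H\subseteq[-1,1]^n$ has $G\le2G(H)+\sqrt n$.*

(ii) *(Maurer, 2016.) If $\phi$ is $\lambda$-Lipschitz for the Euclidean norm, then the vectors $(\phi(v_i^{(1)},\dots,v_i^{(k)}))_i$ with $v^{(l)}\in\mathcal V_l$ have $G\le\sqrt2\lambda\sum_lG(\mathcal V_l)$.*

(iii) *(Massart's lemma.) A finite set $H\subseteq[-t,t]^n$ has $G(H)\le t\sqrt{2n\log|H|}$.*

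(iv) *(Alon et al., 1997; Anthony and Bartlett, 1999, Theorem 12.8.) Let $0<t\le1$ and $D\ge1$. If $H\subseteq[-1,1]^n$ does not $(t/4)$-shatter any set of more than $D$ coordinates, then it has an $\ell_\infty$ cover of radius $t$ and log-cardinality at most $CD\log^2(2n/t)$.*

The next lemma is Lemma 2 of Khim and Loh (2018), which follows Golowich et al. (2018). We recall the argument to show that row norms suffice.

**Lemma A.2.** *Under the normalization of Section 4.1, $G_I(T\mathcal F)$ and $G_I(H_k)$, for $k\le d+1$, are at most $3\sqrt{d|I|}$.*

*Proof.* Let $\mathcal T_1=\{(a^\top x_i+\beta y_i)_i:R\|a\|_2\le M,\ |\beta|\le W\}$, and let $\mathcal T_{k+1}$ be the absolutely convex hull of $s_k(\mathcal T_k)$. Then $H_k\subseteq\mathcal T_k$ and $T\mathcal F\subseteq\mathcal T_{d+1}$. Put $Z_k=\sup_{v\in\mathcal T_k}\sum_{i\in I}\sigma_iv_i$.

Symmetry and the contraction inequality for convex increasing functions (Ledoux and Talagrand, 1991, equation (4.20)) give $\mathbb Ee^{\lambda Z_{k+1}}\le2\,\mathbb Ee^{\lambda Z_k}$ for $\lambda>0$. The variable $Z_1$ has mean at most $\sqrt{|I|}$, and flipping one sign changes it by at most 2. Hence $\mathbb EZ_k\le(d\log2)/\lambda+\sqrt{|I|}+\lambda|I|/2$. Optimize over $\lambda$. ∎

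**Lemma A.3.** *For $1\le q\le2$, there is a random vector $\zeta\in\mathbb R^m$ such that, for all $g\in\mathbb R^m$ and $b>0$,*
$$\mathbb E|\zeta^\top g|=\|g\|_q,\qquad \mathbb E\min\{(\zeta^\top g)^2/b,\ |\zeta^\top g|\}\le30\|g\|_q^q\,b^{1-q}.$$

*Proof.* For $q=1$, take $m$ times a uniformly chosen standard basis vector. For $q>1$, take independent coordinates with characteristic function $e^{-|ct|^q}$, choosing $c>0$ so that $\mathbb E|\zeta_1|=1$. Then $\zeta^\top g$ has the law of $\|g\|_q\zeta_1$. Moreover,
$$1=\frac{2c}\pi\int_0^\infty\frac{1-e^{-t^q}}{t^2}\,dt\ge\frac c{\pi(q-1)}.$$
Since $1-\cos t\ge t^2/3$ for $|t|\le1$, we have $\min\{v^2,|v|\}\le3\int_0^1(1-\cos tv)t^{-2}dt$. For $b=1$, the second expectation is therefore at most $3c^q\|g\|_q^q/(q-1)\le3\pi^2\|g\|_q^q$. Rescaling gives the general case. ∎

The last lemma is a form of the inequality of Maurey (1991).

**Lemma A.4.** *Let $\mathcal W_\xi$ be bounded sets of pairs $(w,c)\in\mathbb R^J\times\mathbb R$, indexed by a finitely valued random variable $\xi$ independent of $\sigma$. For $\theta>0$,*
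$$\mathbb E_\sigma\exp\Big(\theta\,\mathbb E_\xi\sup_{\mathcal W_\xi}\big[\sigma^\top w-\theta\|w\|_2^2-c\big]\Big)\le\exp\big(\theta\,\mathbb E_\xi G_J(\mathcal W_\xi)\big).$$

*Proof.* Rescale so that $\theta=1$. Replacing the family by its Minkowski average preserves the right side. By convexity of $\|w\|_2^2$, it does not decrease the left side. It thus suffices, in each dimension, to treat a single set.

Suppose $|J|=1$. By shifting $c$ and reflecting $w$, assume that $\sup(w-c)=a\ge0$ and $\sup(-w-c)=-a$. Then $w-c\le\min\{a,2w-a\}$. For every $t\in[0,1]$, it follows that
$$w-w^2-c\le a-2ta+2tw-w^2\le a-2ta+t^2.$$
Also $-w-w^2-c\le-a$. If $a>1$, take $t=1$ to bound the expectation by $\frac12(e^{1-a}+e^{-a})\le1$. If $a\le1$, take $t=a$ to bound it by
$$\tfrac12\big(e^{a-a^2}+e^{-a}\big)=e^{-a^2/2}\cosh(a-a^2/2)\le1.$$

For larger $J$, apply this case to the last coordinate with the other signs fixed. Then apply the induction hypothesis with $\xi$ equal to the last sign. ∎
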